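# The Limits of Converse Duality for ϵ-Henig Lagrangian Duals in Real Linear Spaces

Claude

*Autonomous unpublished manuscript*

We ask when an optimal point of the ϵ-Henig Lagrangian dual of a convex vector optimization problem must be a primal value. The domain is a compact convex set $A\subseteq\mathbb R^n$, and the ordering cones are pointed, vectorially closed, and have nonempty algebraic interior. Firstly, we prove that this holds for $\epsilon=0$ if $A$ is a polytope and the data are differentiable. Secondly, for objective spaces of dimension at least two, we construct an affine counterexample with $\epsilon=0$ on every $A$ that is not a polytope, and an affine counterexample on a segment for every $\epsilon\ne0$. Finally, for two objectives and $\epsilon=0$, we show that one nondifferentiable objective on a square can produce a Cantor set of positive length of optimal dual points that are not primal values, although such points never fill an arc.

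## 1. Introduction

In the Lagrangian duality of Tanino and Sawaragi [1] and Corley [2], one minimizes a vector Lagrangian for each positive operator and then maximizes over all the values obtained. Li [3] developed this scheme for Benson proper efficiency. Building on [4], Zhou [5] developed it for ϵ-Henig proper efficiency in real linear spaces and proved ϵ-weak, ϵ-strong, and ϵ-converse duality theorems.

The converse theorem [5, Theorem 20], however, assumes that the dual point is already a primal value. A full converse would deduce this from dual optimality. Such theorems are known for Jahn's dual and its relatives [6, 7], whose sets of dual values contain whole half-spaces or hyperplanes. Boţ and Wanka [8] compared the maximal elements of several duals. For linear programs in standard form, Hamel et al. [9] proved converse duality for a dual made of attained Lagrangian values; see also [10]. Their multipliers have no sign restriction. In [5] the values must be attained and the multipliers must be positive, and we know of no earlier full converse theorem for this dual with nonlinear data.

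We show how far [5, Theorem 20] can be improved for convex problems on compact convex sets $A\subseteq\mathbb R^n$. The cones are as in [5] and, in addition, vectorially closed.

- For $\epsilon=0$, full converse duality holds for differentiable data on polytopes, without a constraint qualification or a second-order condition (Theorem 8).
- If the objective space has dimension at least two, this property characterizes polytopes (Theorem 13). It also fails, by an arbitrarily large margin, for every $\epsilon\neq0$ (Theorem 17).
- Differentiability cannot be dropped. For two objectives and $\epsilon=0$, the optimal dual points that are not primal values can contain a Cantor set of positive length (Theorem 15), but not an arc (Corollary 11).

Section 2 fixes the notation. Section 3 contains the positive results, and Section 4 contains the counterexamples.

## 2. Preliminaries

Let $Y,Z$ be real linear spaces with algebraic duals $Y^*,Z^*$. Throughout, $C\subseteq Y$ and $D\subseteq Z$ are nontrivial, pointed, vectorially closed convex cones whose algebraic interiors $\operatorname{cor}C$ and $\operatorname{cor}D$ are nonempty. Their dual cones are $C^+$ and $D^+$, and $y\le y'$ means $y'-y\in C$. By separation (see [5, Lemma 7]),

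$$y\in C\iff \psi(y)\ge0\quad\text{for all }\psi\in C^+, \tag{1}$$

and likewise for $D$. We fix $d\in\operatorname{cor}D$.

We also fix a base $B$ of $C$ in the sense of [4]. Thus $B$ is convex, $C=\operatorname{cone}B$, and $0\notin B+V$ for some balanced, absorbent, convex set $V$. Call every such $V$ *admissible*, and put $C_V(B)=\operatorname{cone}(B+V)\supseteq C$.

**Definition 1** (see [4]). Let $\bar y\in M\subseteq Y$ and $\epsilon\in C$. We write $\bar y\in\epsilon\text{-}H_{\min}(M,B)$ if
$$\operatorname{cone}(M-\bar y+\epsilon)\cap(-C_V(B))=\{0\}$$
for some admissible $V$. We call $\bar y$ *Henig maximal* in $M$ if $\operatorname{cone}(M-\bar y)\cap C_V(B)=\{0\}$ for some admissible $V$.

Put $B^{st}=\{\varphi\in Y^*:\inf_B\varphi>0\}$. These functionals are positive on $C\setminus\{0\}$. The following scalarization is standard (compare [4]).

**Lemma 2.** *Let $\bar y\in M$ and $\epsilon\in C$. If some $\varphi\in B^{st}$ is nonnegative on $M-\bar y+\epsilon$, then $\bar y\in\epsilon\text{-}H_{\min}(M,B)$. The converse holds when $M+C$ is convex. In particular, $B^{st}\ne\emptyset$.*

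*Proof.* For the first assertion, take $V=\{y:|\varphi(y)|\le\frac12\inf_B\varphi\}$.

Conversely, take $V$ as in Definition 1 and put $W=\bigcup_{t>0}t(B+V)$. This convex set has nonempty algebraic interior and omits $0$. Since $B$ is convex and $V$ is balanced, $W+C\subseteq W$. Hence $M-\bar y+\epsilon+C$ is disjoint from $-W$. Separation gives $\varphi\ne0$ that is nonnegative on $W$ and on $M-\bar y+\epsilon$. Then $\inf_B\varphi\ge\sup_V\varphi>0$. The last assertion is the case $M=\{0\}$, $\epsilon=0$. ∎

For set-valued maps $F:A\rightrightarrows Y$ and $G:A\rightrightarrows Z$, consider

$$\text{(VP)}\qquad \min F(x)\quad\text{subject to }x\in S:=\{x\in A:G(x)\cap(-D)\ne\emptyset\}.$$

A point $x\in S$ is a *Henig solution* if $F(x)$ meets $0\text{-}H_{\min}(F(S),B)$. Let $L^+(Z,Y)$ be the set of linear maps $T$ with $T(D)\subseteq C$. Put

$$L(x,T)=F(x)+T(G(x)),\qquad \Phi_\epsilon(T)=\epsilon\text{-}H_{\min}\Big(\bigcup_{x\in A}L(x,T),B\Big),\qquad \Omega_\epsilon=\bigcup_{T\in L^+(Z,Y)}\Phi_\epsilon(T).$$

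The dual problem (VD) of [5] is to maximize over $\Omega_\epsilon$.

**Definition 3.** Let $\epsilon,\epsilon'\in C$. A point $\bar y\in\Omega_\epsilon$ is *$\epsilon'$-efficient* if
$$(\Omega_\epsilon-\bar y-\epsilon')\cap(C\setminus\{0\})=\emptyset,$$
and *efficient* if this holds with $\epsilon'=0$. It is *spurious* if $\bar y\notin F(S)+C$.

The solution concept of [5] is the case $\epsilon'=\epsilon$. By weak duality [5, Theorem 19], a point of $\Omega_0$ is spurious exactly when it is not in $F(S)$.

**Definition 4.** Problem (VP) is *convex* if $A\subseteq\mathbb R^n$ is nonempty, compact, and convex, and $F=\{f\}$, $G=\{g\}$, where $f$ is $C$-convex and $g$ is $D$-convex on an open convex set $U\supseteq A$. A convex problem is

- *smooth* if for each $x\in U$ there is a linear map $f'(x):\mathbb R^n\to Y$ such that $\psi\circ f$ has derivative $\psi\circ f'(x)$ at $x$ for every $\psi\in C^+$, and the same holds for $g$ and $D^+$;
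- *affine* if $f$ and $g$ are affine;
- *regular* if $g(A)$ meets $-\operatorname{cor}D$ and some Henig solution $\hat x$ has $g(\hat x)=0$.

When $Y$ and $Z$ are finite-dimensional, smoothness is ordinary differentiability. A regular problem satisfies, at $\hat x$, all hypotheses of the strong duality theorem [5, Theorem 21]. We use freely that a finite convex function on $U$ is Lipschitz on $A$, and is continuously differentiable if it is differentiable [11].

The next lemma is a direct consequence of Fan's minimax theorem.

**Lemma 5** (see [12]). *Let $A$ and $\Theta$ be nonempty compact convex subsets of Hausdorff locally convex spaces. Let $k(x,\theta)$ be continuous and convex in $x$, and continuous and affine in $\theta$. If $x$ minimizes $\max_{\Theta}k(\cdot,\theta)$ on $A$, then some maximizer $\theta$ of $k(x,\cdot)$ is such that $x$ minimizes $k(\cdot,\theta)$ on $A$.*

## 3. Converse Duality

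In this section (VP) is convex. The set $\Sigma=\{w\in D^+:w(d)\le1\}$ is convex, closed under pointwise convergence, and pointwise bounded. It is therefore compact for pointwise convergence. Put $\gamma(z)=\max_{w\in\Sigma}w(z)\ge0$. By (1) for $D$, we have $\gamma(z)d-z\in D$, and $\gamma(z)=0$ exactly when $z\in-D$.

Given $T\in L^+(Z,Y)$, $\varphi\in B^{st}$, and $K>\varphi(Td)$, define

$$\ell=f+T\circ g,\qquad h=\varphi\circ f+K\,\gamma\circ g,\qquad \rho=h-\varphi\circ\ell. \tag{2}$$

The function $h$ is convex on $U$. With $z=g(x)$,
$$\rho(x)=\varphi\big(T(\gamma(z)d-z)\big)+\big(K-\varphi(Td)\big)\gamma(z).$$
Thus $\rho$ is continuous and nonnegative, and for $x\in A$,

$$\rho(x)=0\iff x\in S\text{ and }Tg(x)=0. \tag{3}$$

The first lemma turns a positive value of $\rho$ into a gain for the dual, while keeping the multiplier positive.

**Lemma 6.** *Let $\eta\in C^+$, $K>(\varphi+\eta)(Td)$, and $\delta>0$. Put $\chi=(1+\delta)\varphi+\eta$. If $x$ minimizes $(\varphi+\eta)\circ\ell+\delta h$ on $A$, then there is $y\in\Omega_0$ with*
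$$y\ge\ell(x),\qquad \chi(y-\ell(x))=\delta\rho(x).$$

*Proof.* Write $z=g(x)$ and $\mu=\gamma(z)$. By Lemma 5, there is $w\in\Sigma$ with $w(z)=\mu$ such that $x$ minimizes

$$\chi\circ f+\big[(\varphi+\eta)\circ T+\delta Kw\big]\circ g \tag{4}$$

on $A$. Put $c=T(\mu d-z)\in C$. Since $\chi\in B^{st}$, we can choose $b_1,b_2\in C$ with
$$\chi(b_1)=\chi(b_2)=1,\qquad c=\chi(c)b_1,\qquad Td=\chi(Td)b_2.$$
With $\lambda=1/(1+\delta)$, define
$$T'\zeta=\lambda T\zeta+\lambda\delta\,\eta(T\zeta)\,b_1+\delta K\,w(\zeta)\,b_2\qquad(\zeta\in Z).$$
Then $T'\in L^+(Z,Y)$ and $\chi\circ T'=(\varphi+\eta)\circ T+\delta Kw$. Thus (4) equals $\chi\circ L(\cdot,T')$, and Lemma 2 gives $y:=f(x)+T'z\in\Phi_0(T')$.

Substituting $Tz=\mu Td-c$, we find
$$y-\ell(x)=\delta\big[\varphi(c)+\lambda\mu\,\eta(Td)\big]b_1+\delta\mu\big[K-(\varphi+\lambda\eta)(Td)\big]b_2\in C.$$
Finally, $\chi(y-\ell(x))=\delta\big(K\mu-\varphi(Tz)\big)=\delta\rho(x)$. ∎

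To use this gain, we must perturb the Lagrangian problem without any loss in the order of $Y$. The next lemma does so by adjusting the scalarizing functional. It is in the spirit of the exact perturbation theorem of Mangasarian and Meyer for linear programs [13]. One step adapts the fact that the gradient of a convex objective is constant on its solution set [14].

**Lemma 7.** *Let (VP) be smooth and let $A$ be a polytope. Suppose that $\bar x$ minimizes $\varphi\circ\ell$ on $A$. Then there is a polytope $E\subseteq C^+$ with the following property. For every convex $h:U\to\mathbb R$, there are $\delta>0$, $\eta\in E$, and a minimizer $x$ of $(\varphi+\eta)\circ\ell+\delta h$ on $A$ such that $\ell(x)\ge\ell(\bar x)$.*

*Proof.* Put $\bar y=\ell(\bar x)$, $J=f'(\bar x)+Tg'(\bar x)$, and $r(x)=J(x-\bar x)$. Convexity and (1) give

$$\ell(x)\ge\bar y+r(x)\qquad(x\in U). \tag{5}$$

It therefore suffices to obtain $r(x)=0$.

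Fix a norm on the finite-dimensional space $J(\mathbb R^n)$. The cone $P=\operatorname{cone}r(A)$ is polyhedral, and $\varphi\ge0$ on $P$ by the optimality of $\bar x$. Hence $P\cap(-C)=\{0\}$. By (1), each unit vector $p\in P$ has some $\eta\in C^+$ with $\eta(p)>1$. By compactness, there is a polytope $E\subseteq C^+$ containing $0$ such that
$$\max_{\eta\in E}\eta(p)\ge\|p\|\qquad(p\in P).$$

Now let $h$ be given and put $\delta_k=1/k$. On $A\times E$, the correspondence
$$(x,\eta)\mapsto\operatorname*{argmin}_A\big[(\varphi+\eta)\circ\ell+\delta_kh\big]\times\operatorname*{argmax}_{\eta'\in E}\eta'(r(x))$$
has a closed graph and nonempty convex values. By Kakutani's theorem [15], it has a fixed point $(x_k,\eta_k)$. With $\psi_k=\varphi+\eta_k$, we have

$$\psi_k(r(x_k))\ge\|r(x_k)\|. \tag{6}$$

Pass to a subsequence on which $x_k\to x_0$ and $\psi_k\to\psi_0\in\varphi+E$. Comparing $x_k$ with $\bar x$ and using (5) and (6), we obtain in the limit
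$$0\ge\psi_0(\ell(x_0)-\bar y)\ge\psi_0(r(x_0))\ge\|r(x_0)\|.$$
So $r(x_0)=0$. Since $\psi_0\in B^{st}$, (5) then gives $\ell(x_0)=\bar y$.

For each $\psi\in C^+$, the function $\psi\circ(\ell-\bar y-r)$ is nonnegative on the open set $U$ and vanishes at $x_0$. Hence $\nabla(\psi\circ\ell)(x_0)=\psi\circ J$. Applying continuity of the gradient to the finitely many vertices of $\varphi+E$, we get
$$\theta_k:=\big|\nabla(\psi_k\circ\ell)(x_k)-\psi_k\circ J\big|\to0.$$

Hoffman's error bound [16], applied to the consistent linear system $x\in A$, $r(x)=0$, gives a constant $H$ and points $x_k'\in A$ with
$$r(x_k')=0,\qquad |x_k'-x_k|\le H\|r(x_k)\|.$$
Let $\Lambda$ be a Lipschitz constant of $h$ on $A$. The optimality of $x_k$ in the direction $x_k'-x_k$, together with (6), yields
$$\begin{aligned}0&\le\nabla(\psi_k\circ\ell)(x_k)(x_k'-x_k)+\delta_k\Lambda|x_k'-x_k|\\&\le\big[-1+H(\theta_k+\delta_k\Lambda)\big]\,\|r(x_k)\|.\end{aligned}$$
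Thus $r(x_k)=0$ for all large $k$. ∎

**Theorem 8** (converse duality). *Let (VP) be a smooth convex problem on a polytope. If $\bar y$ is an efficient point of $\Omega_0$, then $\bar y=f(x)$ for a Henig solution $x$ of (VP).*

*Proof.* Choose $T$ with $\bar y\in\Phi_0(T)$, and write $\bar y=\ell(\bar x)$. Since $\ell(A)+C$ is convex, Lemma 2 gives $\varphi\in B^{st}$ such that $\bar x$ minimizes $\varphi\circ\ell$ on $A$. Take $E$ from Lemma 7, choose $K>\max_{\eta\in E}(\varphi+\eta)(Td)$, and define $h$ by (2).

Lemmas 7 and 6 give $x\in A$ and $y\in\Omega_0$ with
$$y\ge\ell(x)\ge\bar y,\qquad\chi(y-\ell(x))=\delta\rho(x).$$
Efficiency forces $y=\ell(x)=\bar y$, so $\rho(x)=0$. By (3), $x\in S$ and $f(x)=\bar y$. For every $x'\in S$ we have $\varphi(f(x'))\ge\varphi(\ell(x'))\ge\varphi(\bar y)$. By Lemma 2, $x$ is a Henig solution. ∎

*Remark 9.* (a) The sets $F(S)$ and $\Omega_\epsilon$ depend only on $\bigcup_{x\in A}F(x)\times G(x)$. Hence Theorem 8 also covers set-valued problems for which this union is the convex hull of finitely many points.

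(b) The set $A$ may be an unbounded polyhedron, such as $\mathbb R^n$, provided that $\{x\in A:\ell(x)=\bar y\}$ is bounded. To see this, apply both lemmas to the intersection of $A$ with a cube containing that set in its interior. Since $\ell(x_0)=\bar y$ in Lemma 7, the point $x$ can be taken in the interior of the cube. It then minimizes the convex function (4) on all of $A$.

For nonsmooth data or a general domain, a spurious point can still be improved to first order.

**Theorem 10.** *Let (VP) be convex, let $\dim Y<\infty$, and let $\bar y\in\Omega_0$ be spurious. Then there are $c\in C\setminus\{0\}$, positive numbers $\delta_k\to0$, and $y_k\in\Omega_0$ such that*
$$y_k=\bar y+\delta_kc+o(\delta_k).$$

*Proof.* Choose $T,\varphi,\bar x$ as in the proof of Theorem 8, and fix a norm on $Y$. Put
$$E=\{\eta\in C^+:\|\eta\|\le1\},\qquad q(y)=\varphi(y)+\max_{\eta\in E}\eta(y).$$
If $y\ne0$ and $\varphi(y)\ge0$, then $y\notin-C$, so $q(y)>0$. Hence $q\ge\kappa\|\cdot\|$ on $\{\varphi\ge0\}$ for some $\kappa>0$. This half-space contains $\ell(A)-\bar y$.

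Choose $K>\max_E(\varphi+\eta)(Td)$, define $h$ by (2), and put $\delta_k=1/k$. Let $x_k$ minimize $q(\ell(\cdot)-\bar y)+\delta_kh$ on $A$. Passing to a subsequence, assume that $x_k\to x_0$. Whenever $x'\in A$ and $\ell(x')=\bar y$,
$$\kappa\|\ell(x_k)-\bar y\|\le\delta_k\big(h(x')-h(x_k)\big).$$
Taking $x'=\bar x$ shows that $\ell(x_0)=\bar y$. Taking $x'=x_0$ then gives $\ell(x_k)=\bar y+o(\delta_k)$. Since $\bar y$ is spurious, (3) gives $\rho(x_0)>0$.

By Lemma 5, $x_k$ minimizes $(\varphi+\eta_k)\circ\ell+\delta_kh$ for some $\eta_k\in E$. Put $\chi_k=(1+\delta_k)\varphi+\eta_k$. Lemma 6 gives $y_k=\ell(x_k)+\delta_kc_k\in\Omega_0$ with
$$c_k\in C,\qquad\chi_k(c_k)=\rho(x_k)\to\rho(x_0).$$
The sequence $(c_k)$ is bounded because $\varphi(c_k)\le\rho(x_k)$. It stays away from $0$ for large $k$ because $(\chi_k)$ is bounded. A convergent subsequence completes the proof. ∎

**Corollary 11.** *Let (VP) be convex.*

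(i) *If $\dim Y<\infty$, then every Henig maximal point of $\Omega_0$ lies in $f(S)$.*

(ii) *If $\dim Y=2$, then the set of spurious efficient points of $\Omega_0$ contains no arc.*

*Proof.* (i) The vector $c$ of Theorem 10 is interior to $C_V(B)$ for every admissible $V$. So a spurious point is not Henig maximal.

(ii) Choose coordinates with $C=\mathbb R^2_+$, and suppose that there is such an arc. Its points are pairwise incomparable, so it is the graph of a continuous, strictly decreasing function $m$ on an interval $[\alpha,\beta]$. By efficiency, each $y\in\Omega_0$ with $y_1\in[\alpha,\beta]$ satisfies $y_2\le m(y_1)$.

There are $t\in(\alpha,\beta)$ and $\lambda>0$ with
$$m(t')\le m(t)-\lambda(t'-t)+o(|t'-t|)\qquad(t'\to t).$$
If $m$ is convex, any interior point of differentiability will do. Otherwise the graph rises above a chord, of slope $-\lambda$ say, and we let $t$ maximize $m(t)+\lambda t$ between the ends of that chord. Theorem 10 at $(t,m(t))$ now gives a nonzero $c=(c_1,c_2)\in\mathbb R^2_+$ with $c_2+\lambda c_1\le0$, which is impossible. ∎

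## 4. Failure of Converse Duality

We now show that Theorem 8 needs the polytope, the smoothness, and the zero tolerances. Note that every $c\in C$ equals $Td$ for some $T\in L^+(Z,Y)$: take $T=w(\cdot)c$ with $w\in D^+$ and $w(d)=1$.

**Lemma 12.** *Let $\dim Y\ge2$ and $a\in C\setminus\{0\}$. There are $b\in C$, $\varphi\in B^{st}$, and $\psi\in C^+$ such that*
$$\varphi(a)=\varphi(b)=\psi(a)=1,\qquad\psi(b)=0.$$

*Proof.* Take $\varphi\in B^{st}$ and $e\in\operatorname{cor}C\setminus\mathbb Ra$. The number $\tau=\sup\{t:e-ta\in C\}$ is finite because $\varphi(a)>0$. The vector $b=e-\tau a$ is nonzero, lies in $C$ by (1), and is not in $\operatorname{cor}C$. Separation gives $\psi\in C^+\setminus\{0\}$ with $\psi(b)=0$. Then $\tau\psi(a)=\psi(e)>0$. Rescale $\varphi$, $\psi$, and $b$. ∎

**Theorem 13** (characterization of polytopes). *Let $\dim Y\ge2$, and let $A\subseteq\mathbb R^n$ be nonempty, compact, and convex. The following are equivalent.*

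(i) *$A$ is a polytope.*

(ii) *For every smooth convex problem on $A$, all efficient points of $\Omega_0$ lie in $f(S)$.*

(iii) *The same holds for every regular affine problem on $A$.*

*Proof.* Theorem 8 gives (i)⇒(ii), and (ii)⇒(iii) is clear. Suppose that $A$ is not a polytope.

By a theorem of Klee [17], a compact convex subset of $\mathbb R^n$ is a polytope if all its linear images in $\mathbb R^2$ are polytopes. So some planar image $A'$ of $A$ has distinct extreme points $p_k$ converging to a boundary point $p\ne p_k$.

Choose affine coordinates $(s,u)$ centered at $p$ such that, near $p$, the set $A'$ is the epigraph of a finite convex function $u=m(s)$. After a reflection and passage to a subsequence, $s(p_k)>0$. After a shear, the right derivative of $m$ at $0$ is zero. Then $u\ge0$ on $A'$ and $u(p_k)/s(p_k)\to0$. Moreover, $A'$ contains no point $(s,0)$ with $s>0$, since otherwise $p_k$ would not be extreme for large $k$.

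Regard $s,u$ as affine functions on $\mathbb R^n$, and rescale $s$ so that $\max_As=1$. We obtain points $x_0,x_1,\ldots\in A$ with

$$s(x_0)=u(x_0)=0,\qquad s(x_k)>0\ \ (k\ge1),\qquad u(x_k)/s(x_k)\to0, \tag{7}$$

and for all $x\in A$,

$$u(x)\ge0,\qquad u(x)=0\ \Rightarrow\ s(x)\le0. \tag{8}$$

Take $a,b,\varphi,\psi$ as in Lemma 12 and define
$$f=(u-s)b-ua,\qquad g=(s-1)d,\qquad \bar y=-b.$$
Then $S=A$, $g(x_0)=-d$, and $\varphi\circ f=-s$. Any point with $s=1$ is a Henig solution with $g=0$, so the problem is regular.

If $Td=b$, then $\varphi\circ L(\cdot,T)\equiv-1$ and $L(x_0,T)=\bar y$. Hence $\bar y\in\Omega_0$. Suppose that $\bar y=f(x)+c$ with $x\in A$ and $c\in C$. Applying $\varphi$ gives $s(x)=1$ and $c=0$. Applying $\psi$ then gives $u(x)=0$, contrary to (8). So $\bar y$ is spurious.

It remains to prove that $\bar y$ is efficient. Let $y=L(x,T')\in\Phi_0(T')$ satisfy $y\ge\bar y$, and put $c=T'd$. Then
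$$0\le\psi(y)=-u(x)-(1-s(x))\psi(c),$$
so $u(x)=0$ and $s(x)\le0$. By Lemma 2, for some $\varphi'\in B^{st}$ the point $x$ minimizes
$$\varphi'\circ L(\cdot,T')=\alpha s+\beta u-\varphi'(c),\qquad\text{where }\alpha=\varphi'(c-b),\ \ \beta=\varphi'(b-a).$$
If $\alpha<0$, then (7) gives $\alpha s(x_k)+\beta u(x_k)<0\le\alpha s(x)$ for large $k$, a contradiction. Thus $\alpha\ge0$, and
$$\varphi'(y)=\alpha s(x)-\varphi'(c)\le-\varphi'(b)=\varphi'(\bar y).$$
Since $y\ge\bar y$, it follows that $y=\bar y$. Hence (iii) fails. ∎

*Example 14.* Let $C=\mathbb R^2_+$ and $D=\mathbb R_+$. Minimize $(u-s,-u)$ on the disc $s^2+(u-1)^2\le1$ subject to $s-1\le0$. The proof above shows that $(-1,0)$ is an efficient point of $\Omega_0$. Yet the first objective is at least $1-\sqrt2$ on the disc.

**Theorem 15** (Cantor sets of spurious points). *Let $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $Z=\mathbb R$, and $D=\mathbb R_+$. Let $Q\subseteq(0,1]$ be nonempty, compact, and nowhere dense, and put $\omega(s)=\int_0^s\operatorname{dist}(t,Q)\,dt$. On $A=[0,1]^2$ consider*
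$$f_1(s,u)=\max\{u,\,2s^2-u\},\qquad f_2(s,u)=\omega(s)+\tfrac12(s^2-u),\qquad g(s,u)=-s.$$
*This problem is convex and regular, and for every $\sigma\in Q$ the point $y^\sigma=(-\sigma^2,\omega(\sigma))$ is a spurious efficient point of $\Omega_0$. If $Q$ is a Cantor set of positive measure, these points form a Cantor set of positive one-dimensional Hausdorff measure.*

*Proof.* The function $f_1=s^2+|u-s^2|$ is a maximum of convex functions. Since $\omega'$ is $1$-Lipschitz, $f_2$ is convex and differentiable on $\mathbb R^2$. Since $Q$ is closed and nowhere dense, $\omega$ is strictly increasing. On $A$,

$$f_1\ge s^2,\qquad f_1+f_2\ge s^2+\omega(s), \tag{9}$$

with equality at the points $p(\tau)=(\tau,\tau^2)$, $0\le\tau\le1$. The functional $y_1+y_2$ belongs to $B^{st}$. So $p(0)$ is a Henig solution, and the problem is regular.

Identify $T$ with $(t_1,t_2)=T(1)\in\mathbb R^2_+$. For $\sigma\in Q$ we have $|\omega(s)-\omega(\sigma)|\le\frac12(s-\sigma)^2$. With $T=(2\sigma,0)$, (9) therefore gives
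$$L_1+L_2\ge(s-\sigma)^2-\sigma^2+\omega(s)\ge-\sigma^2+\omega(\sigma).$$
Equality holds at $p(\sigma)$, where $L=y^\sigma$. Hence $y^\sigma\in\Omega_0$. It is spurious because $f_1\ge0$.

Now let $T$ be arbitrary, and let $y\in\Phi_0(T)$ satisfy $y\ge y^\sigma$. Suppose that $t_1<2\sigma$, and put $\tau=t_1/2$. By (9), $p(\tau)$ minimizes $L_1(\cdot,T)$, while
$$L_2(p(\tau),T)\le\omega(\tau)<\omega(\sigma)\le y_2.$$
This contradicts the minimality of $y$ among the values of $L(\cdot,T)$. So $t_1\ge2\sigma$. Then $L(p(\sigma),T)\le y^\sigma\le y$, and minimality gives $y=y^\sigma$.

Finally, $\sigma\mapsto y^\sigma$ is a homeomorphism of $Q$ onto its image, whose projection to the first axis has measure $\int_Q2\sigma\,d\sigma$. ∎

*Remark 16.* (a) On $\{(s,u)\in A:u\ge s^2\}$ we have $f_1=u$. The same proof therefore gives such Cantor sets for smooth problems on a curved domain.

(b) Properness in the dual map is also essential to Theorem 8. Replace $\Phi_0(T)$ by the set of all minimal values of $L(\cdot,T)$, as in [1, 2], and take $f(s)=(s^2,s)$ and $g(s)=-s$ on $[0,1]$. For $0<\sigma\le1$ and $T=(2\sigma,0)$, the unique minimizer of $L_1$ gives the dual point $(-\sigma^2,\sigma)$. The efficiency argument above applies with $p(\tau)=\omega(\tau)=\tau$. That dual thus has a whole arc of spurious efficient points.

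**Theorem 17** (nonzero tolerances). *Let $\dim Y\ge2$, let $\epsilon,\epsilon'\in C$ be not both zero, and let $v\in C$. There is a regular affine problem, on a segment if $\epsilon'\neq0$ and on a triangle otherwise, for which $\Omega_\epsilon$ has an $\epsilon'$-efficient point $\bar y$ with*
$$\bar y+v\notin f(S)+C.$$

*Proof. Case 1: $\epsilon'\ne0$.* Apply Lemma 12 to $a=\epsilon'$. On $[0,1]$, put $f(s)=sa$ and $g(s)=-sd$. This problem is regular, with Henig solution $s=0$.

Take $N>1+\varphi(v)$ and $Td=Nb$. Then $s=1$ minimizes $\varphi\circ L(\cdot,T)$, so $\bar y=a-Nb$ lies in $\Omega_\epsilon$ by Lemma 2. We have $\psi\le1$ on all values of $L$, whereas $\psi(\bar y+\epsilon')=2$. So $\bar y$ is $\epsilon'$-efficient. Finally, $f(S)+C=C$ and $\varphi(\bar y+v)<0$.

*Case 2: $\epsilon'=0$.* Apply Lemma 12 to $a=\epsilon$, and let $N>0$. On a triangle with vertices $x_0,x_1,x_2$, define affine maps by
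$$f(x_0)=0,\qquad f(x_1)=(N+\tfrac12)a-\tfrac12b,\qquad f(x_2)=(N+1)a,$$
$$g(x_0)=0,\qquad g(x_1)=g(x_2)=-d.$$
Since $\varphi\circ f\ge0$ on the triangle, the problem is regular, with Henig solution $x_0$. For $Td=Nb$, the values of $\varphi\circ L(\cdot,T)$ at the vertices are $0,0,1$. As $\varphi(\epsilon)=1$, Lemma 2 gives
$$\bar y:=L(x_2,T)=N(a-b)+a\in\Omega_\epsilon.$$

Let $y=L(x,T')\in\Phi_\epsilon(T')$ satisfy $y\ge\bar y$, and put $c=T'd$. From $N+1\le\psi(y)\le\psi(f(x))$ we get $x=x_2$. Thus $y=(N+1)a-c$ and $y-\bar y=Nb-c\in C$. For $\theta=N/(N+\frac12)$, direct substitution gives
$$L\big(\theta x_1+(1-\theta)x_0,\,T'\big)-y+\epsilon=-(1-\theta)(Nb-c)\in-C.$$
By Definition 1, this vector is zero. Hence $y=\bar y$, and $\bar y$ is efficient.

The vector $a-b$ is nonzero and $\varphi(a-b)=0$, so $a-b\notin C$. By (1), some $\xi\in C^+$ has $\xi(a-b)<0$. Choose $N$ so large that $\xi(\bar y+v+\frac12b)<0$. Since $f(S)+C\subseteq-\frac12b+C$, we get $\bar y+v\notin f(S)+C$. ∎

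*Remark 18.* The choice $\epsilon'=\epsilon\ne0$ is the setting of [5]. The problem in Case 1 does not depend on $v$. Hence, even for this single linear program, there is no $k\ge0$ such that all ϵ-efficient points of (VD) lie in $f(S)+C-k\epsilon$.

## 5. Conclusions

Under the assumptions of Section 2, primal attainment, which [5, Theorem 20] takes as a hypothesis, follows from dual efficiency when $\epsilon=0$ and the problem is smooth and convex on a polytope. With at least two objectives, this fails on every other compact convex domain in $\mathbb R^n$ and for every nonzero tolerance. It also fails for a biobjective problem on a square with one nonsmooth objective. When $\dim Y<\infty$ and $\epsilon=0$, Henig maximality in the dual restores the conclusion for all convex problems in the sense of Definition 4. We do not know whether this last statement holds for infinite-dimensional $Y$.
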